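# Blockwise Error Bounds for Convex and Nonconvex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas bounded the optimal dual value of a mathematical program by mixing a feasible solution $x_F$ and an infeasible solution $x_I$, with one weight dictated by the worst violation. We give each block of variables its own weight. Using upper estimates at the points that combine blocks of $x_F$ and $x_I$, we obtain a bound that is never weaker, needs no Slater condition, and is the best that these estimates allow. Suppose further that each constraint involves at most $k\ge2$ blocks, that each block enters at most $\Delta\ge2$ constraints, and that certain ratios measuring the slack of $x_F$ are at most $\rho<1$. Uniformly over such programs, the worst violation can be replaced by an $\ell_p$ norm of the violations, with a constant independent of the problem size, exactly when $(k-1)(\Delta-1)\rho^p<1$. We determine the best constant, and we give a variant that allows dense constraints. For convex programs the bounds apply to the primal value.

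**Keywords:** duality, error bounds, sparse programs, Slater condition, convex programming

## 1. Introduction

Our subject is the program

$$\text{minimize } f(x)\quad\text{subject to } x\in X,\quad g_j(x)\le 0,\quad j=1,\dots,r, \tag{1}$$

with $X\subset\Re^n$ and real-valued functions $f$ and $g_j$. We write $g=(g_1,\dots,g_r)$ and $g_j^+=\max\{0,g_j\}$, and we use a prime for transposition. The optimal value of (1) is $f^*$, and the optimal dual value is

$$q^*=\sup_{\mu\ge0}\ \inf_{x\in X}\{f(x)+\mu'g(x)\}.$$

We also use the convexified value

$$\tilde f=\inf\Big\{\sum_l\xi_lf(x_l)\ \Big|\ \sum_l\xi_lg(x_l)\le0\Big\}, \tag{2}$$

where the infimum is over finitely many $x_l\in X$ and weights $\xi_l\ge0$ that sum to one. Averaging the Lagrangian over the $x_l$ shows that $q^*\le\tilde f\le f^*$. If $X$ is convex and $f$, $g_j$ are convex over $X$, Jensen's inequality gives $\tilde f=f^*$. Every upper bound on $\tilde f$ below is therefore a bound on $q^*$, and in the convex case also on $f^*$.

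**Assumption 1.** The vector $x_F\in X$ is feasible and the vector $x_I\in X$ is infeasible.

Define the relative violations

$$\tau_j=\frac{g_j(x_I)}{g_j(x_I)-g_j(x_F)}\ \text{ if } g_j(x_I)>0,\qquad \tau_j=0\ \text{ otherwise},$$

and let $\bar\tau=\max_j\tau_j$. The main result of Bertsekas [3] can be written as

$$\tilde f\le f(x_I)+\bar\tau\,\big(f(x_F)-f(x_I)\big). \tag{3}$$

In the notation of [3], $\bar\tau=\Gamma/(\Gamma+1)$.

The bound (3) cannot be improved if only the values of $f$ and $g$ at the two points are known. It is weak for large problems, however, because one violated constraint moves every variable toward $x_F$. If that constraint is active at $x_F$, then $\bar\tau=1$ and nothing is gained. We address both defects by using the points that agree with $x_F$ in some blocks and with $x_I$ in the others.

**Assumption 2.** Let $V=\{1,\dots,m\}$ be a set of *blocks*. For each $S\subset V$ we have a *hybrid* $x^S\in X$, with $x^\emptyset=x_I$ and $x^V=x_F$. We also have nonempty sets $N_j\subset V$, positive scalars $M_j\ge g_j(x_I)$, and a vector $c\ge0$, such that for all $S$ and $j$,

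$$g_j(x^S)\le\begin{cases}g_j(x_F)&\text{if }N_j\subset S,\\ g_j(x_I)&\text{if }N_j\cap S=\emptyset,\\ M_j&\text{otherwise,}\end{cases} \tag{4}$$

$$f(x^S)\le f(x_I)+\sum_{i\in S}c_i. \tag{5}$$

This assumption excludes no program, since $m=1$ is allowed. The principal case is $X=X_1\times\cdots\times X_m$. There $x^S$ takes its blocks in $S$ from $x_F$ and the rest from $x_I$, and $N_j$ lists the blocks on which $g_j$ depends. Suitable $M_j$ and $c$ always exist, because there are finitely many hybrids. If $f=\sum_if_i(x_i)$, we may take $c_i=\max\{0,f_i(x_{F,i})-f_i(x_{I,i})\}$. No convexity, continuity, or separability is required.

Let

$$T_j(t)=\frac{(1-t)g_j(x_I)+tM_j}{M_j-g_j(x_F)}.$$

We call $\theta\in[0,1]^m$ *admissible* if

$$\min_{i\in N_j}\theta_i\ \ge\ T_j\Big(\max_{i\in N_j}\theta_i\Big),\qquad j=1,\dots,r. \tag{6}$$

The component $\theta_i$ is the weight given to $x_F$ in block $i$. Our first result, proved in Section 3, is the following.

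**Proposition 1.** *Let Assumptions 1 and 2 hold.*

*(a) There is a componentwise smallest admissible vector $\theta^*$, and $\max_i\theta_i^*=\bar\tau$. It can be computed by a label-setting method that scans each constraint once.*

*(b) With $S(u)=\{i\mid\theta^*_i>u\}$, we have*

$$\begin{aligned}\tilde f&\le f(x_I)+\bar\tau\big(f(x_F)-f(x_I)\big)-\max_{0\le t\le\bar\tau}\int_t^{\bar\tau}\big(f(x_F)-f(x^{S(u)})\big)\,du\\ &\le f(x_I)+c'\theta^*.\end{aligned} \tag{7}$$

*(c) For every choice of the data $N_j$, $M_j$, $g(x_F)$, $g(x_I)$, $f(x_I)$, $c$ allowed by the assumptions, there is a convex program with these data for which $q^*=f^*=f(x_I)+c'\theta^*$.*

The maximum in (7) is nonnegative, so the first inequality is at least as strong as (3). Part (c) shows that no better bound can be deduced from the listed data.

For an example, let $0<a\le1$ and minimize $\sum_ix_i$ over $[0,1]^m$ subject to

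$$a-x_1\le0,\qquad \tfrac12x_i-x_{i+1}\le0,\quad i=1,\dots,m-1.$$

Take $x_I=0$ and $x_F=(1,\dots,1)$. Then (3) gives $q^*\le am$. With the smallest valid $M_j$ we have $\theta_i^*=a2^{1-i}$, and (7) gives the exact value $2a(1-2^{-m})$. This includes the case $a=1$, where the weakened Slater condition of [3] fails.

To obtain bounds in closed form, we introduce

$$\rho_j=\frac{M_j-g_j^+(x_I)}{M_j-g_j(x_F)}\in[0,1]. \tag{8}$$

We have $\rho_j<1$ whenever $g_j(x_F)<0$ or $g_j(x_I)>0$. In particular, the Slater condition $g(x_F)<0$ implies $\rho_j<1$ for all $j$.

Let $d(i,j)$ be the least $\nu\ge0$ for which there are constraints $j_0=j,j_1,\dots,j_\nu$ such that consecutive sets $N_{j_s}$ intersect and $i\in N_{j_\nu}$. If there is no such $\nu$, we set $d(i,j)=\infty$. We use the conventions $\rho^\infty=0$ and $0^0=1$. For $\rho\in[0,1)$ and $1\le p<\infty$, put

$$B(\nu)=\max_j\big|\{i\mid d(i,j)\le\nu\}\big|,\qquad G_p=(1-\rho)\sum_{\nu=0}^\infty\rho^\nu B(\nu)^{1/p}.$$

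For integers $k,\Delta\ge2$, we say that the program is *$(k,\Delta)$-sparse* if each $N_j$ has at most $k$ elements and each block lies in at most $\Delta$ of the $N_j$. Let $D=(k-1)(\Delta-1)$. When $D\rho^p<1$, define $K_p>0$ by

$$K_p^{-p}=\min_{\rho\le\lambda\le D^{-1/p}}\left\{\frac{1-D\lambda^p}{k}+(\Delta-1)\Big(\frac{\lambda-\rho}{1-\rho}\Big)^p\right\}. \tag{9}$$

The minimum is positive, since the two terms are nonnegative and do not vanish together. For instance, $K_1=k/(1-D\rho)$. We denote by $\bar p$ the exponent conjugate to $p$.

**Proposition 2.** *Let Assumptions 1 and 2 hold, let $\rho_j\le\rho<1$ for all $j$, and let $1\le p<\infty$.*

*(a) We have $\theta_i^*\le\sum_j\rho^{d(i,j)}\tau_j$ for all $i$, and $\|\theta^*\|_p\le G_p\|\tau\|_p$.*

*(b) If the program is $(k,\Delta)$-sparse and $D\rho^p<1$, then $\|\theta^*\|_p\le K_p\|\tau\|_p$.*

*Consequently,*

$$\tilde f-f(x_I)\le C\,\|c\|_{\bar p}\,\|\tau\|_p \tag{10}$$

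*holds with $C=G_p$, and in case (b) with $C=K_p$.*

By comparison, (3) yields (10) only with $C=m^{1/p}$. The gain is easiest to see when the $c_i$ are equal and sum to $f(x_F)-f(x_I)>0$. Then (10) reads

$$\frac{\tilde f-f(x_I)}{f(x_F)-f(x_I)}\le C\,\Big(\frac1m\sum_{j}\tau_j^p\Big)^{1/p},$$

so an average of the violations takes the place of their maximum. For any $k$, $\Delta$, and $\rho<1$, part (b) applies once $p$ is large enough. If $B(\nu)$ grows subexponentially, uniformly in the problem size, as it does on grids of fixed dimension, then part (a) applies with $p=1$ and a uniformly bounded constant.

Both the constant $K_p$ and the condition $D\rho^p<1$ are exact.

**Proposition 3.** *Fix $k,\Delta\ge2$, $\rho\in(0,1)$, and $1\le p<\infty$. Let $C(m)$ be the least $C$ such that $q^*-f(x_I)\le C\|c\|_{\bar p}\|\tau\|_p$ for all $(k,\Delta)$-sparse programs with at most $m$ blocks that satisfy Assumptions 1 and 2 with $\max_j\rho_j\le\rho$.*

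*(a) If $D\rho^p<1$, then $C(m)\le K_p$ and $C(m)\to K_p$ as $m\to\infty$.*

*(b) If $D\rho^p\ge1$, then $C(m)\to\infty$, even if only $c=(1,\dots,1)$ is allowed.*

*(c) If $D\rho^p>1$, then for $m\ge k$, $C(m)$ lies between two positive constant multiples of $m^{1/p-1/p_0}$, where $p_0=\log D/\log(1/\rho)$.*

*All the lower bounds hold already for linear programs in which $g(x_F)<0$.*

Finally, we allow dense constraints. In place of (4), suppose that we have scalars $e_{ij}\ge0$ and sets $H_j\subset V$ such that

$$\begin{aligned}g_j(x^S)&\le g_j(x_I)+\sum_{i\in S}e_{ij}&&\text{for all }S,\\ g_j(x^S)&\le g_j(x_F)-\sum_{i\notin S}e_{ij}&&\text{for all }S\supset H_j.\end{aligned} \tag{11}$$

The second condition always holds for $H_j=V$. For a separable constraint $g_j=\sum_ig_{ij}(x_i)$ on a product set, we may take $e_{ij}=\max\{0,g_{ij}(x_{F,i})-g_{ij}(x_{I,i})\}$ and $H_j=\{i\mid g_{ij}(x_{F,i})<g_{ij}(x_{I,i})\}$.

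Put $Q_j=\sum_ie_{ij}$, $M_j=g_j(x_I)+Q_j$, and $J=\{j\mid M_j>0\}$. For $j\in J$, define $\rho_j$ by (8), and let $w_{ij}=e_{ij}/Q_j$, with $w_{ij}=0$ if $Q_j=0$.

**Proposition 4.** *Let Assumption 1 hold, and let the hybrids satisfy (5) and (11). If $1\le p<\infty$ and*

$$\beta=\max_i\Big(\sum_{j\in J}|H_j|\,\rho_j^p\,w_{ij}\Big)^{1/p}<1,$$

*then*

$$\tilde f-f(x_I)\le\frac{\|c\|_{\bar p}}{1-\beta}\left(\sum_{j\in J}|H_j|\Big(\frac{g_j^+(x_I)}{M_j-g_j(x_F)}\Big)^p\right)^{1/p}. \tag{12}$$

*For each $\beta\in(0,1)$, the factor $1/(1-\beta)$ is best possible.*

A constraint that involves all the blocks, with $w_{ij}\le\kappa/m$, contributes at most $\kappa\rho_j^p$ to $\beta^p$. This amount does not depend on $m$.

## 2. Relations to existing bounds

Mixing with a Slater point by a single weight underlies the distance bounds of Robinson [16] and Mangasarian [12], and it remains in current use for restoring feasibility (see, e.g., [14]). Let $\operatorname{dist}(y)$ be the Euclidean distance of $y$ from the feasible set. In the convex case, Bertsekas [3] deduced from (3) that $\operatorname{dist}(y)\le\bar\tau\|y-x_F\|$, which sharpens the relative error bound of [12]. Blockwise weights sharpen it further, and they lead to a bound of Hoffman's type [10].

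**Proposition 5.** *Let $X=X_1\times\cdots\times X_m$ be convex. Let each $g_j$ be convex over $X$ and depend only on the blocks in $N_j$. Let $x_F$ be feasible, let $y\in X$ be infeasible, and form $\theta^*$ and $\bar\tau$ with $x_I=y$. Then*

$$\operatorname{dist}(y)\le\Big(\sum_i(\theta_i^*)^2\|y_i-x_{F,i}\|^2\Big)^{1/2}\le\bar\tau\,\|y-x_F\|. \tag{13}$$

*Suppose in addition that each $X_i$ has diameter at most $R$, that $g_j(x_F)\le-\delta<0$ for all $j$, and that $g_j\le M$ on $X$ for all $j$, where $M>0$. Then, with $\rho=M/(M+\delta)$,*

$$\operatorname{dist}(y)\le\frac{R\,G_2}{\delta}\,\|g^+(y)\|_2,\qquad\forall\,y\in X. \tag{14}$$

*For a $(k,\Delta)$-sparse system with $D\rho^2<1$, $G_2$ may be replaced by $K_2$.*

**Proof:** The vector $\hat x=\int_0^1x^{S(u)}du$ lies in $X$ and has blocks $\hat x_i=y_i+\theta_i^*(x_{F,i}-y_i)$. By Jensen's inequality and Eq. (16) of Section 3, it is feasible. Together with $\theta_i^*\le\bar\tau$, this gives (13). For the remaining assertions take $M_j=M$. Then $\rho_j\le\rho$ and $\tau_j\le g_j^+(y)/\delta$, and the first inequality of (13) gives $\operatorname{dist}(y)\le R\|\theta^*\|_2$. Now apply Proposition 2. $\square$

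In this setting, the single-weight bounds give (14) with $\sqrt m$ in place of $G_2$. For fixed $k$, $\Delta$, and $\rho$, our constant is bounded if $D\rho^2<1$, and by Eq. (20) below it is $O(m^{1/2-1/p_0})$ if $D\rho^2>1$.

Other error bounds address different questions. Exact characterizations of Hoffman constants for a given linear system appear in [13]. Hölder bounds for convex polynomial systems without a Slater point appear in [4, 20], and they concern the exponent for a fixed system. In [1], infeasible points of linear programs are corrected by projections under a restricted isometry condition.

Assumption 2 also covers sets $X$ that are not products. Let $X$ consist of the trajectories of a discrete-time control system, and cut the horizon into windows at $m$ checkpoints. Suppose that the cost is additive over windows and that each constraint refers to one window. Suppose also that in each window we can steer from the starting state of either of $x_F$, $x_I$ to the ending state of the other. Assume that these connecting pieces, and the pieces of $x_F$ and $x_I$, have constraint values at most $M>0$ and cost at most $\bar c$ more than the corresponding piece of $x_I$.

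Let $x^S$ pass through the states of $x_F$ at the checkpoints in $S$ and through those of $x_I$ at the others. Each $N_j$ then consists of two consecutive checkpoints, so $B(\nu)\le2\nu+2$, and we may take $c_i=2\bar c$. If $g_j(x_F)\le-\delta<0$ for all $j$, Proposition 2 gives

$$\tilde f-f(x_I)\le4\bar c\,\Big(1+\frac M\delta\Big)\sum_j\tau_j,$$

whatever the length of the horizon.

Several ingredients of our argument are classical.

- Any finite family of points of $X$ bounds $\tilde f$ through the master linear program of Dantzig and Wolfe [6]. The master program over all $2^m$ hybrids is at least as strong as (7), but it needs the values at all the hybrids. For separable problems it reduces to $m$ variables, and there our contribution lies in the a priori estimates (10) and (12).
- Averaging over level sets is the construction of Lovász [11]. Least elements of systems like (6) were studied by Cottle and Veinott [5], and our computation of $\theta^*$ follows Dijkstra [7].
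- Convex combinations whose weights decay geometrically in time go back at least to Gale [9].

The closest work on locality known to us is the following. Shin, Anitescu, and Zavala [17] proved exponential decay of sensitivity for graph-structured programs, and Rebeschini and Tatikonda [15] studied locality in network flow problems. The result of [17] controls the primal-dual solution, which we do not. It is local, however, and it requires smoothness, linear independence of the active gradients, and strong second order sufficiency.

For localized matrices indexed by lattices or doubling spaces, stability in one $\ell_p$ norm is known to transfer to the others [2, 19]. A similar contrast between slow growth and trees appears in the study of local algorithms for max-min linear programs [8], and our examples use hypertrees of the kind employed there. We have not found the exact bound (7) or the constants (9) and (12) in earlier work.

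## 3. Proof of Propositions 1–4

For $\theta\in[0,1]^m$ and $u\in[0,1)$, let $S_\theta(u)=\{i\mid\theta_i>u\}$. This set takes at most $m+1$ values, so integrals over $u$ are finite convex combinations. Block $i$ belongs to $S_\theta(u)$ on an interval of length $\theta_i$. Hence (2) and (5) show that

$$\int_0^1g(x^{S_\theta(u)})\,du\le0\quad\Longrightarrow\quad\tilde f\le\int_0^1f(x^{S_\theta(u)})\,du\le f(x_I)+c'\theta. \tag{15}$$

Let $a_j$ and $b_j$ be the smallest and largest of the $\theta_i$, $i\in N_j$. The set $S_\theta(u)$ contains $N_j$ for $u<a_j$ and misses it for $u\ge b_j$. Thus (4) gives

$$\begin{aligned}\int_0^1g_j(x^{S_\theta(u)})\,du&\le a_jg_j(x_F)+(b_j-a_j)M_j+(1-b_j)g_j(x_I)\\&=\big(M_j-g_j(x_F)\big)\big(T_j(b_j)-a_j\big).\end{aligned} \tag{16}$$

The conclusion of (15) therefore holds for every admissible $\theta$.

The function $T_j$ is affine and nondecreasing, and $T_j(t)\le t$ is equivalent to $(1-t)g_j(x_I)+tg_j(x_F)\le0$. For $t\in[0,1]$ this yields

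$$T_j(t)\le t\iff t\ge\tau_j, \tag{17}$$

and $T_j(\tau_j)=\tau_j$ if $\tau_j>0$. Replacing $g_j(x_I)$ by $g_j^+(x_I)$ in the definition of $T_j$, we also get

$$T_j(t)\le\rho_jt+\frac{g_j^+(x_I)}{M_j-g_j(x_F)}=\rho_jt+(1-\rho_j)\tau_j,\qquad t\in[0,1]. \tag{18}$$

Throughout, a maximum over an empty set is zero.

**Proof of Proposition 1.** (a) Start with the labels $\theta_i=\max\{\tau_j\mid i\in N_j\}$, and repeat the following step $m$ times. Among the blocks not yet selected, select a block $i$ with largest label. Then scan each constraint $j$ with $i\in N_j$ that has not yet been scanned, by replacing $\theta_l$ with $\max\{\theta_l,T_j(\theta_i)\}$ for all $l\in N_j$.

Since $\theta_i\ge\tau_j$, Eq. (17) gives $T_j(\theta_i)\le\theta_i$. So the step leaves $\theta_i$ unchanged and raises no label above $\theta_i$. When $j$ is scanned, no other block of $N_j$ has been selected. It follows that a label never changes after its block is selected, and that the final labels are nonincreasing in the order of selection. Hence the block $i$ at which $j$ is scanned has the largest final label in $N_j$, and all final labels in $N_j$ are at least $T_j(\theta_i)$. The final vector $\theta^*$ is thus admissible, and its largest component is the largest initial label $\bar\tau$.

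Let $\hat\theta$ be any admissible vector, with extreme values $\hat a_j\le\hat b_j$ on $N_j$. From $\hat b_j\ge T_j(\hat b_j)$ and (17) we get $\hat b_j\ge\tau_j$. If $\tau_j>0$, it follows that $\hat a_j\ge T_j(\hat b_j)\ge T_j(\tau_j)=\tau_j$. So $\hat\theta$ dominates the initial labels. Each scan preserves this domination, because

$$\hat\theta_l\ge T_j(\hat b_j)\ge T_j(\hat\theta_i)\ge T_j(\theta_i),\qquad l\in N_j.$$

Therefore $\theta^*\le\hat\theta$.

(b) For $t\in[0,\bar\tau]$, the vector $\theta^t$ with components $\max\{\theta_i^*,t\}$ is admissible. Indeed, if $t\le\max_{i\in N_j}\theta_i^*$, the maximum over $N_j$ is unchanged and the minimum does not decrease. Otherwise $\theta^t$ is equal to $t$ on $N_j$, with $t\ge\tau_j$, and (17) applies. By (15),

$$\tilde f\le tf(x_F)+\int_t^{\bar\tau}f(x^{S(u)})\,du+(1-\bar\tau)f(x_I).$$

Minimizing over $t$ gives the first inequality in (7). For $t=0$ the right side is at most $f(x_I)+c'\theta^*$, which gives the second.

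(c) Form $T_j$ from the given data. Let $X=[0,1]^m$, and let $x^S$ be the indicator vector of $S$. Let the cost be the prescribed value $f(x_I)$ plus $c'x$. Let the $j$th constraint function be the prescribed number $M_j-g_j(x_F)$ times

$$T_j\Big(\max_{i\in N_j}x_i\Big)-\min_{i\in N_j}x_i.$$

These functions are convex and continuous. They take the prescribed values at $x_F$ and $x_I$, and they satisfy (4) and (5) with equality. The feasible vectors are exactly the admissible ones, so $f^*=f(x_I)+c'\theta^*$. Finally, $X$ is compact and convex, and the Lagrangian is continuous, convex in $x$, and affine in $\mu$. The minimax theorem [18] then gives $q^*=f^*$. $\square$

**Proof of Proposition 2.** The mapping with components

$$\Phi_i(\theta)=\max_{\{j\mid i\in N_j\}}\Big\{\rho\max_{l\in N_j}\theta_l+(1-\rho)\tau_j\Big\}$$

is a contraction of $[0,1]^m$ in the maximum norm. Let $\theta$ be its fixed point, let $a_j$, $b_j$ be as above, and put $\eta_j=\rho b_j+(1-\rho)\tau_j$. Then $b_j\ge a_j\ge\eta_j$, which implies $b_j\ge\tau_j$. By (18) and $\rho_j\le\rho$, we get $T_j(b_j)\le\eta_j\le a_j$. Hence $\theta$ is admissible and $\theta^*\le\theta$, so it suffices to estimate $\theta$.

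Blocks that lie in no $N_j$ have $\theta_i=0$. For every other block $i$, choose a constraint $\pi(i)$ with $i\in N_{\pi(i)}$ and $\theta_i=\eta_{\pi(i)}$. For every $j$, choose $\sigma(j)\in N_j$ with $\theta_{\sigma(j)}=b_j$.

(a) Let $j_0=\pi(i)$ and $j_{\nu+1}=\pi(\sigma(j_\nu))$. Then $d(i,j_\nu)\le\nu$ and $\eta_{j_\nu}=(1-\rho)\tau_{j_\nu}+\rho\,\eta_{j_{\nu+1}}$. Therefore

$$\theta_i=(1-\rho)\sum_{\nu=0}^\infty\rho^\nu\tau_{j_\nu}\le(1-\rho)\sum_{\nu=0}^\infty\rho^\nu v_i(\nu),\qquad v_i(\nu)=\max_{\{j\mid d(i,j)\le\nu\}}\tau_j.$$

Bounding this maximum by a sum and interchanging the summations gives the first assertion. Since $\sum_iv_i(\nu)^p\le B(\nu)\|\tau\|_p^p$, Minkowski's inequality gives the second.

(b) Divide the constraints into $J_0=\{j\mid b_j=\tau_j\}$ and $J_1=\{j\mid b_j>\tau_j\}$. For $j\in J_0$ we have $\eta_j=\tau_j$, and at most $k$ blocks satisfy $\pi(i)=j$. For $j\in J_1$ we have $\eta_j<b_j$, so $\pi(\sigma(j))\ne j$. This has two consequences. At most $k-1$ blocks satisfy $\pi(i)=j$ when $j\in J_1$, and each block equals $\sigma(j)$ for at most $\Delta-1$ constraints $j\in J_1$.

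Let $A=\|\theta\|_p$, which is positive, and let $s_0$, $s_1$ be the $\ell_p$ norms of $\tau$ on $J_0$, $J_1$. The two counts give

$$A^p\le ks_0^p+(k-1)\sum_{j\in J_1}\eta_j^p,\qquad\sum_{j\in J_1}b_j^p\le(\Delta-1)A^p.$$

By Minkowski's inequality,

$$A^p\le ks_0^p+(k-1)\big(\rho(\Delta-1)^{1/p}A+(1-\rho)s_1\big)^p=ks_0^p+D\lambda^pA^p,$$

where

$$\lambda=\rho+\frac{(1-\rho)s_1}{(\Delta-1)^{1/p}A}\ge\rho.$$

It follows that

$$\frac{\|\tau\|_p^p}{A^p}=\frac{s_0^p+s_1^p}{A^p}\ge\frac{\max\{0,1-D\lambda^p\}}{k}+(\Delta-1)\Big(\frac{\lambda-\rho}{1-\rho}\Big)^p.$$

The right side is increasing for $\lambda\ge D^{-1/p}$, so it is at least the minimum in (9). This proves (b). The bound (10) follows from (7) and Hölder's inequality. $\square$

**Proof of Proposition 3.** We build a linear program on a tree with levels $0,\dots,L$. Level 0 has one constraint with $k$ child variables. Each variable at level $\nu-1<L$ is the parent of $\Delta-1$ constraints at level $\nu$, and each of these has $k-1$ new child variables at level $\nu$. Level $\nu$ thus has $kD^\nu$ variables and, for $\nu\ge1$, it has $k(\Delta-1)D^{\nu-1}$ constraints. With one variable per block, the program is $(k,\Delta)$-sparse.

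Choose $t_0\in(0,1)$ and $t_1,\dots,t_L\in[0,1)$. Let $X=[0,1]^m$, $x_I=0$, $x_F=(1,\dots,1)$, and $f(x)=c'x$. The constraints at level 0 and at level $\nu\ge1$ are, respectively,

$$t_0-\frac1k\sum_{\text{children }l}x_l\le0,\qquad(1-\rho)t_\nu+\rho\,x_{\text{parent}}-\frac1{k-1}\sum_{\text{children }l}x_l\le0.$$

All are strictly satisfied at $x_F$, and $\tau_j=t_\nu$ at level $\nu$. Take $M_j=t_0$ at level 0 and $M_j=(1-\rho)t_\nu+\rho$ at level $\nu\ge1$. Then (4) holds, with $\rho_j=0$ at level 0 and $\rho_j=\rho$ elsewhere.

Define $z_0=t_0$ and $z_\nu=\rho z_{\nu-1}+(1-\rho)t_\nu$. Averaging the constraints of each level shows, by induction, that every feasible vector has average at least $z_\nu$ on level $\nu$. The vector $z$ that equals $z_\nu$ on level $\nu$ is feasible. So if $c\ge0$ is constant on each level, linear programming duality gives $q^*=f^*=c'z$.

For $\lambda\in[\rho,1]$, consider the choice

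$$t_0=\tfrac12,\qquad t_\nu=\tfrac12\lambda^{\nu-1}\frac{\lambda-\rho}{1-\rho},\qquad c_i=z_i^{p-1},$$

where $z_i$ denotes the $i$th component of $z$. Then $z$ equals $\lambda^\nu/2$ on level $\nu$, and $q^*=\|c\|_{\bar p}\|z\|_p$. With $\Sigma_L=\sum_{\nu=0}^L(D\lambda^p)^\nu$, we have

$$\|z\|_p^p=2^{-p}k\Sigma_L,\qquad\|\tau\|_p^p=2^{-p}\Big(1+k(\Delta-1)\Big(\frac{\lambda-\rho}{1-\rho}\Big)^p\Sigma_{L-1}\Big),$$

where $\Sigma_{-1}=0$. Hence

$$\left(\frac{\|c\|_{\bar p}\|\tau\|_p}{q^*}\right)^p\le\frac1{k\Sigma_L}+(\Delta-1)\Big(\frac{\lambda-\rho}{1-\rho}\Big)^p. \tag{19}$$

(a) Let $\lambda$ attain the minimum in (9). As $L\to\infty$, $1/\Sigma_L\to1-D\lambda^p$, so the right side of (19) tends to $K_p^{-p}$. Since $C(m)$ is nondecreasing and is at most $K_p$ by Proposition 2, the assertion follows.

(b) Here $D\ge2$, so the tree has at most $2kD^L$ variables. If $p=1$, take $\lambda=\rho$ in (19). Then $c_i=1$ and the right side tends to zero.

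If $p>1$, take instead $c_i=1$ and $t_\nu=\rho^\nu/2$ for all $\nu$. Then $z_\nu=\rho^\nu(1+(1-\rho)\nu)/2$, and the last level alone gives

$$q^*\ge\tfrac12k(1-\rho)L\,D^L\rho^L.$$

Level $\nu$ has at most $kD^\nu$ constraints and $D\rho^p\ge1$, so

$$\|\tau\|_p^p\le2^{-p}k(L+1)D^L\rho^{pL},\qquad\|c\|_{\bar p}\le(2kD^L)^{1-1/p}.$$

Thus

$$\frac{q^*}{\|c\|_{\bar p}\|\tau\|_p}\ge\frac{(1-\rho)L}{2(L+1)^{1/p}}\to\infty.$$

(c) Again $D\ge2$, and $\rho=D^{-1/p_0}$ with $p<p_0$. Take the deepest tree with at most $m$ variables, so that $D^L\ge m/(2kD)$. Using (19) with $\lambda=\rho$, we obtain

$$C(m)\ge(kD^L\rho^{pL})^{1/p}=k^{1/p}(D^L)^{1/p-1/p_0},$$

which is the required lower bound.

For the upper bound, consider any $(k,\Delta)$-sparse program with at most $m$ blocks, and fix $j$. Every block at distance $\nu+1$ from $j$ shares a constraint with a block at distance $\nu$. A block at distance $\nu$ lies in a constraint all of whose blocks are within distance $\nu$, so it shares constraints with at most $D$ blocks at distance $\nu+1$. Hence $B(\nu)\le\min\{m,2kD^\nu\}$. With $\nu_0=\lfloor\log_Dm\rfloor$,

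$$G_p\le(2k)^{1/p}\sum_{\nu=0}^{\nu_0}(\rho D^{1/p})^\nu+\rho^{\nu_0+1}m^{1/p}=O(m^{1/p-1/p_0}), \tag{20}$$

and Proposition 2 completes the proof. $\square$

**Proof of Proposition 4.** By (11), the constraints outside $J$ hold at every hybrid. Let $j\in J$ and $P_j=M_j-g_j(x_F)>0$. The set $H_j$ is nonempty, since otherwise (11) with $S=\emptyset$ would give $M_j\le g_j(x_F)\le0$.

The second inequality in (11) is the first with $P_j$ subtracted from its right side. Moreover, $S_\theta(u)\supset H_j$ exactly when $u<\min_{i\in H_j}\theta_i$. Writing $\bar\theta_j=\sum_iw_{ij}\theta_i\in[0,1]$, we therefore have

$$\int_0^1g_j(x^{S_\theta(u)})\,du\le g_j(x_I)+Q_j\bar\theta_j-P_j\min_{i\in H_j}\theta_i=P_j\Big(T_j(\bar\theta_j)-\min_{i\in H_j}\theta_i\Big).$$

By Brouwer's theorem, there is a $\theta\in[0,1]^m$ with

$$\theta_i=\max_{\{j\in J\mid i\in H_j\}}\big\{\rho_j\bar\theta_j+(1-\rho_j)\tau_j\big\},\qquad i\in V.$$

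In view of (18), this $\theta$ makes all the integrals nonpositive. So (15) gives $\tilde f-f(x_I)\le\|c\|_{\bar p}\|\theta\|_p$.

Bounding the $p$th power of each maximum by a sum and using Minkowski's inequality, we get

$$\|\theta\|_p\le\Big(\sum_{j\in J}|H_j|\rho_j^p\bar\theta_j^p\Big)^{1/p}+\Big(\sum_{j\in J}|H_j|(1-\rho_j)^p\tau_j^p\Big)^{1/p}.$$

Jensen's inequality gives $\bar\theta_j^p\le\sum_iw_{ij}\theta_i^p$, so the first term on the right is at most $\beta\|\theta\|_p$. Since $(1-\rho_j)\tau_j=g_j^+(x_I)/P_j$, the bound (12) follows.

For sharpness, use the tree of the preceding proof with $k=\Delta=2$, $\rho=\beta$, $L\ge1$, all $t_\nu=1/2$, and all $c_i=1$. Let $H_j$ be the set of children of constraint $j$. Let $e_{ij}=\rho$ if $i$ is the parent of $j$, and $e_{ij}=0$ otherwise. Then (11) holds, $P_j=1$, and the constant in the proposition is the given $\beta$. We have $m=2(L+1)$ and $q^*=m/2$, while the right side of (12) equals

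$$\frac{m^{1-1/p}\,\big(2+2L(1-\beta)^p\big)^{1/p}}{2(1-\beta)}.$$

The ratio of these two quantities tends to one as $L\to\infty$. $\square$
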